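# A SHORT PROOF OF THE LIMIT THEOREM FOR THE OPTIMAL BANDWIDTH WITH SQUARE INTEGRABLE KERNELS AND DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a square integrable density on the line and a bounded kernel $K$, continuous at zero, with $\int K^2<2K(0)$. Chacón, Montanero, Nogales and Pérez (2007) proved that the exact mean integrated squared error of the kernel estimator has a minimizer $h_n$ and that $nh_n\to\infty$. Under further conditions on the Fourier transforms, they also found the limit of $h_n$. We give a shorter proof of these results, based on completing a square. It shows more: for any square integrable density and kernel, a minimizer exists for large $n$, converges to the largest bandwidth $J\ge0$ with zero bias, and is never smaller than $(1-1/n)J$.

*Key words and phrases:* Exact mean integrated squared error, kernel density estimation, optimal bandwidth, superkernel, zero-bias bandwidth.

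## 1. Introduction

Kernel smoothing is a standard way of recovering a density $f$ on $\mathbb R$ from independent observations $X_1,\dots,X_n$ drawn from it. Given a kernel $K$, meaning a real integrable function with $\int K=1$, and a bandwidth $h>0$, one puts $K_h(x)=K(x/h)/h$ and
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$
We assume throughout that $f,K\in\mathcal L_2$. The norm and inner product of $\mathcal L_2$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $R(\psi)=\|\psi\|^2$. A bandwidth is called optimal if it minimizes over $(0,\infty)$ the mean integrated squared error (MISE),
$$M_n(h)=E\|f_{n,h}-f\|^2. \tag{1}$$

Is there an optimal bandwidth $h_n$, and how does it behave as $n$ grows? Chacón, Montanero, Nogales and Pérez (2007), cited below as CMNP, studied these questions without smoothness assumptions on $f$. Under a mild condition on the kernel, (4) below, they proved that $h_n$ exists and that $nh_n\to\infty$. They also determined $\lim h_n$ when the Fourier transform of $f$ or of $K$ satisfies an additional condition, and found that this limit can be positive. Their theorem was applied to estimation at a parametric rate by Chacón, Montanero and Nogales (2007), and its proof was adapted to distribution functions by Chacón, Monfort and Tenreiro (2014).

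Our aim is to simplify that proof. The new ingredient is the inequality
$$M_n(h)\ \ge\ \frac{R(K)}{nh}-\frac{R(f)}{n-1},\qquad n\ge2,\ h>0, \tag{2}$$
which is obtained by completing a square. The device goes back to Watson and Leadbetter (1963), who used it in the frequency domain to find the best kernel. Here the term $R(K)/(nh)$ is kept outside the square, so that an upper bound on the MISE becomes a lower bound on the bandwidth.

Inequality (2) gives both $nh_n\to\infty$ and the lower bound needed for the limit of $h_n$. CMNP treat these separately, the first by a subsequence argument and the second by a Fourier computation of the variance followed by a monotonicity argument. Their three-part lemma on functionals of $f*f(-\,\cdot)$ and $K*K(-\,\cdot)$ is replaced by one continuity statement and one application of bounded convergence. In addition, the convergence of $h_n$ no longer requires conditions on the Fourier transforms.

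Section 2 deals with existence and Section 3 with the limit. The proofs are collected in Section 4. They use only Parseval's identity, the Riemann–Lebesgue lemma and dominated convergence.

## 2. Existence of a Minimizer

Let $g_h=K_h*f$. The functions $K_h(\cdot-X_i)$ are independent, have mean $g_h$, and have squared norm $R(K)/h$. Splitting (1) into squared bias and variance therefore gives the familiar formula (Wand and Jones (1995))
$$M_n(h)=B(h)+\frac{V(h)}n,\qquad B(h)=\|g_h-f\|^2,\qquad V(h)=\frac{R(K)}h-\|g_h\|^2. \tag{3}$$
Note that $V(h)\ge0$, since it is the integral of $\operatorname{Var}K_h(x-X_1)$.

**Theorem 1.** *Let $f$ be a density and $K$ a kernel, both in $\mathcal L_2$. Then $M_n$ has a minimizer on $(0,\infty)$ for all sufficiently large $n$. It has one for every $n\ge1$ if*
$$K\text{ is bounded, continuous at zero, and } R(K)<2K(0). \tag{4}$$

The second assertion is Theorem 1 of CMNP, who trace the inequality in (4) to Stone (1984). The first shows that (4) is needed only for small samples.

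## 3. Limit of the Optimal Bandwidth Sequence

Set $B(0)=0$ and
$$J=\sup\{h\ge0: B(h)=0\}.$$
We shall see that this supremum is finite and attained. Minimizers need not be unique, and the next result holds however they are chosen.

**Theorem 2.** *Let $f$ be a density and $K$ a kernel, both in $\mathcal L_2$. Let $h_n$ be a minimizer of $M_n$ on $(0,\infty)$, for each $n$ for which one exists. Then $h_n\ge(1-1/n)J$ and, as $n\to\infty$,*
$$nh_n\to\infty\qquad\text{and}\qquad h_n\to J.$$

It remains to evaluate $J$, a question that does not involve the sample size. Write $\varphi_L(t)=\int e^{itx}L(x)\,dx$, and let
$$U=\{t>0:\varphi_f(t)\ne0\},\qquad W=\{t\ge0:\varphi_K(t)=1\}.$$
The constants introduced by CMNP are
$$\begin{aligned}
C_f&=\sup\{r\ge0:\varphi_f\ne0\text{ a.e. on }[0,r]\}, & D_f&=\sup U,\\
T_K&=\inf\{r\ge0:\varphi_K\ne1\text{ a.e. on }[r,\infty)\}, & S_K&=\inf\{t\ge0:\varphi_K(t)\ne1\}.
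\end{aligned}$$
We have $0<C_f\le D_f\le\infty$, because $\varphi_f$ is continuous with $\varphi_f(0)=1$. We have $0\le S_K\le T_K<\infty$, because $\varphi_K$ vanishes at infinity. Kernels with $S_K>0$ are known as superkernels (Devroye (1992)). A quotient with infinite denominator is taken to be zero.

**Theorem 3.** *Let $f$, $K$ and $h_n$ be as in Theorem 2. A bandwidth $h>0$ has $B(h)=0$ if and only if $hU\subset W$, and*
$$\frac{S_K}{D_f}\le J\le\min\Big\{\frac{S_K}{C_f},\frac{T_K}{D_f}\Big\}. \tag{5}$$
*In particular:*

(a) *If $S_K=0$ or $D_f=\infty$, then $J=0$, so that $B(h)>0$ for every $h>0$, and $h_n\to0$.*

(b) *If $S_K=T_K$ or $C_f=D_f$, then $J=S_K/D_f$ and $h_n\to S_K/D_f$.*

The limit $nh_n\to\infty$ and assertions (a) and (b) are Theorems 2 and 3 of CMNP, here without condition (4) or symmetry of $K$. The bounds (5) are also theirs.

Outside cases (a) and (b), their argument gives $S_K/D_f\le\inf_n h_n$ and $\limsup h_n\le J$, which leaves convergence open. Their lower bound comes from the fact that $M_n$ decreases on an initial interval where the bias vanishes. The next example shows that $J$ can lie beyond every such interval.

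**Example 1.** Let $\Delta(t)=(1-|t|)_+$, the Fourier transform of the density $(1-\cos x)/(\pi x^2)$, and take
$$f(x)=(1+\cos4x)\,\frac{1-\cos x}{\pi x^2}.$$
This is a bounded density with $\varphi_f(t)=\Delta(t)+\{\Delta(t-4)+\Delta(t+4)\}/2$, so $U=(0,1)\cup(3,5)$. Define $K$ by
$$\varphi_K(t)=\big(1-\operatorname{dist}(|t|,W)\big)_+,\qquad W=[0,2]\cup[3,5]\cup[7,8].$$
This function is even, continuous, piecewise linear and compactly supported. Hence $K$ is a continuous kernel with $K(x)=O(x^{-2})$. Since $0\le\varphi_K\le1$, we have $0<R(K)\le K(0)$, and (4) holds.

The interval $(3h,5h)$ lies in $W$ only if $h\le2/5$ or $h=1$, and in both cases $(0,h)$ lies in $W$ as well. The zero set of $B$ is therefore $[0,2/5]\cup\{1\}$, and $h_n\to1$. The two bounds in (5) are $2/5$ and $8/5$, so neither is the limit.

**Example 2.** The sinc function $K(x)=\sin x/(\pi x)$ is not integrable, but the proofs of Theorems 1 and 2 apply to it. Integrability enters only in part (a) of the lemma below, and that part remains valid for $\varphi_K=I_{[-1,1]}$: for each $h_0\in[0,\infty]$, the required pointwise convergence as $h\to h_0$ fails for at most two values of $t$. Condition (4) holds because $R(K)=K(0)=1/\pi$. Finally, $\pi B(h)=\int_{1/h}^\infty|\varphi_f|^2$ (Davis (1977)), so $J=1/D_f$. Thus $h_n\to1/D_f$ for every density in $\mathcal L_2$. CMNP verified this by explicit calculation for the Fejér–de la Vallée-Poussin densities.

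## 4. Proofs

**Lemma.** *Let $f$ be a density and $K$ a kernel, both in $\mathcal L_2$.*

(a) *With $g_0=f$ and $g_\infty=0$, the map $h\mapsto g_h$ is continuous from $[0,\infty]$ into $\mathcal L_2$.*

(b) *Inequality* (2) *holds.*

**Proof.** The Fourier transform of $g_h$ is $\varphi_K(ht)\varphi_f(t)$. Here $\varphi_f\in\mathcal L_2$, while $\varphi_K$ is bounded, continuous, equal to $1$ at zero, and vanishes at infinity. Dominated convergence and Parseval's identity give (a). For (b), rearrange (3) as
$$M_n(h)=\frac{R(K)}{nh}-\frac{R(f)}{n-1}+\frac{n-1}{n}\Big\|g_h-\frac n{n-1}f\Big\|^2. \qquad\square$$

By part (a), $B$ is continuous on $[0,\infty]$, with $B(0)=0$ and $B(\infty)=R(f)>0$. Hence $J<\infty$ and $B(J)=0$.

**Proof of Theorem 1.** By (3) and part (a) of the lemma, $M_n$ is continuous on $(0,\infty)$, with limits $\infty$ at zero and $R(f)$ at infinity. It therefore has a minimizer as soon as $M_n(h)<R(f)$ for some $h$. For large $n$, this is true of any fixed $h>0$ with $B(h)<R(f)$.

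Now assume (4), and let $X,Y$ be independent with density $f$. Since $V\ge0$, for every $n$,
$$M_n(h)\le M_1(h)=R(f)+\frac1h\Big\{R(K)-2E\,K\Big(\frac{X-Y}h\Big)\Big\}.$$
As $h\to\infty$, the expression in braces tends to $R(K)-2K(0)<0$ by bounded convergence. $\square$

The large-$h$ limit just used is the idea of CMNP; passing to $M_1$ reduces it to a single expectation. The observation below that $B(h_n)\le M_n(h_n)\to0$ is also theirs. The comparison of $h_n$ with $J$ follows the usual pattern of convergence proofs for penalized minimizers (Engl, Hanke and Neubauer (1996)).

**Proof of Theorem 2.** For every $h>0$ we have $M_n(h_n)\le M_n(h)\to B(h)$. Since $B(h)$ can be made arbitrarily small, $M_n(h_n)\to0$. By (2), for $n\ge2$,
$$\frac{R(K)}{nh_n}\le M_n(h_n)+\frac{R(f)}{n-1}, \tag{6}$$
so $nh_n\to\infty$. Also $B(h_n)\le M_n(h_n)\to0$, so every cluster point of $(h_n)$ in $[0,\infty]$ is a zero of $B$. Thus $\limsup h_n\le J$.

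It remains to prove $h_n\ge(1-1/n)J$, for which we may assume $J>0$ and $n\ge2$. As $g_J=f$, we have $M_n(h_n)\le M_n(J)=V(J)/n\le V(J)/(n-1)$ and $V(J)+R(f)=R(K)/J$. Inserting these in (6) gives
$$\frac{R(K)}{nh_n}\le\frac{R(K)}{(n-1)J},$$
which is the required bound. $\square$

**Proof of Theorem 3.** By Parseval's identity,
$$2\pi B(h)=\int|\varphi_f(t)|^2\,|\varphi_K(ht)-1|^2\,dt.$$
The integrand is continuous, even and nonnegative. So, for $h>0$, we have $B(h)=0$ exactly when $hU\subset W$.

If $h=S_K/D_f$ is positive, then $hU\subset[0,S_K]\subset W$. This gives the lower bound in (5).

For the upper bound we may assume $J>0$, so that $JU\subset W$. Since $U$ is dense in $[0,C_f)$ and $W$ is closed, $[0,JC_f)\subset W$, whence $JC_f\le S_K$. The open set $JU\cap(T_K,\infty)$ is contained in the null set $W\cap(T_K,\infty)$. It is therefore empty, whence $JD_f\le T_K$.

In cases (a) and (b) the two bounds in (5) coincide, and Theorem 2 gives the limit of $h_n$. $\square$
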